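# EXACT CONVERGENCE RATES OF GENERALIZED PROXIMAL ADMM FOR TOTAL VARIATION DENOISING OF WEAK GAUSSIAN NOISE IN THREE OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun, Jiang and Li proved worst-case $O(1/t)$ rates for the generalized proximal alternating direction method of multipliers (ADMM), with total variation denoising as their motivating example. We determine the exact orders of convergence for the anisotropic model on a grid with $N^d$ voxels, $d\ge3$. The data are Gaussian white noise whose level is at most a small dimensional constant times the regularization weight. The method starts from the data and solves its subproblems exactly. For $t_0\le t\le c_0N^2$, the squared step, squared primal error, squared distance to the KKT set and objective error have expected orders $t^{-1-d/2}$, $t^{-d/2}$, $t^{1-d/2}$ and $t^{-(d+2)/4}$ per voxel. The constants are independent of $N$. The result holds for every relaxation factor in $(0,2)$, all uniformly bounded positive semidefinite proximal matrices, and all penalty matrices with spectrum in a fixed positive interval. In the high-resolution limit, all orders except the third extend to every fixed square-integrable image and to absolute error control with fixed tolerances.

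**Key words:** *alternating direction method of multipliers, total variation, average-case convergence rate, lower bound, error bound*

**Mathematics Subject Classification:** *90C25, 94A08, 60K35*

---

## 1 Introduction

We study the anisotropic version of the total variation denoising model [23], written as the separable convex program

$$\min\Big\{\tfrac12\|x-f\|^2+\tau\|y\|_1\;\Big|\;\nabla x-y=0\Big\}.\tag{1.1}$$

Here $\tau>0$, and $x$ and the data $f$ are indexed by the grid $V=\{0,\dots,N-1\}^d$, with $N\ge2$ and $n=N^d$ vertices. The vector $y$ is indexed by the set $E$ of nearest-neighbor edges, each with a fixed orientation, and $(\nabla x)_e=x_j-x_i$ for $e=(i,j)$. Let $x^*$ be the minimizer of $J(x):=\frac12\|x-f\|^2+\tau\|\nabla x\|_1$, and let $\mathcal W^*$ be the set of KKT points $w=(x,y,\lambda)$ of (1.1).

The alternating direction method of multipliers (ADMM) [11, 13] is a standard solver for (1.1), also known as the split Bregman method [14]. Sun, Jiang and Li [24] combined the relaxation of [9] with two proximal terms. For (1.1), their generalized proximal ADMM (GPADMM) reads

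$$\begin{cases}
x^{k+1}=\arg\min_x\big\{\frac12\|x-f\|^2-\langle\lambda^k,\nabla x\rangle+\frac12\|\nabla x-y^k\|_H^2+\frac12\|x-x^k\|_G^2\big\},\\
y^{k+1}=\arg\min_y\big\{\tau\|y\|_1+\langle\lambda^k,y\rangle+\frac12\|\alpha\nabla x^{k+1}+(1-\alpha)y^k-y\|_H^2+\frac12\|y-y^k\|_S^2\big\},\\
\lambda^{k+1}=\lambda^k-H\big[\alpha\nabla x^{k+1}+(1-\alpha)y^k-y^{k+1}\big].
\end{cases}\tag{1.2}$$

Extending [15, 16], they bounded an ergodic gap and the best squared residual by $O(1/t)$, also under absolute or relative errors in the subproblems. Since (1.1) is the example that motivates their framework, we ask how far these rates can be improved on it.

For general convex programs, the order $1/t$ of the squared residual of ADMM cannot be improved uniformly, while Halpern acceleration gives $t^{-2}$; see [6]. Davis and Yin [7] obtained the order $t^{-2}$ without acceleration when one function is strongly convex and the penalty is small. Linear convergence is known for piecewise linear-quadratic problems [26], and after identification of the active set [20], but its constants depend on the instance and deteriorate as the grid grows. Exact average-case rates are available for least squares through spectral densities [22]. Statistical studies of (1.1), such as [17, 27], concern the minimizer and not the iterates. We know of no matching average-case bounds for ADMM on (1.1) in three or more dimensions.

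In this paper we take $f$ to be white noise of level $\sigma$, start from $w^0=(f,\nabla f,0)$, and consider

$$\begin{aligned}
\mathcal R_t&=\tfrac1n\mathbb E\|w^{t+1}-w^t\|^2,&\qquad \mathcal X_t&=\tfrac1n\mathbb E\|x^t-x^*\|^2,\\
\mathcal D_t&=\tfrac1n\mathbb E\operatorname{dist}^2(w^t,\mathcal W^*),& \mathcal J_t&=\tfrac1n\mathbb E\big[J(x^t)-J(x^*)\big].
\end{aligned}$$

Suppose that $d\ge3$, that $\sigma/\tau$ is below a constant depending only on $d$, that $\alpha\in(0,2)$, and that $G,S\succeq0$ and $H,H^{-1}\succ0$ are bounded independently of $N$. We prove that

$$\mathcal R_t\asymp t^{-1-d/2},\qquad \mathcal X_t\asymp t^{-d/2},\qquad \mathcal D_t\asymp t^{1-d/2},\qquad \mathcal J_t\asymp t^{-(d+2)/4}\tag{1.3}$$

for $t_0\le t\le c_0N^2$, with constants independent of $N$. For volume data, the order $1/t$ in [24] thus becomes $t^{-5/2}$ for the squared residual, and the objective error of the last iterate has order $t^{-5/4}$. No choice of parameters in this class improves either exponent.

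The exponents in (1.3) are those of the heat equation started from white noise. However, the iteration is nonlinear. Every edge with $|(\nabla f)_e|>4d\tau$ is a jump of $x^*$, so jumps have positive density, and the multiplier is in general not unique. Our proof does not identify an active set. It rests on an error bound, Theorem 4.5, which controls the dual gap by the residual and by block averages of the primal error.

Several ideas come from other fields. Level sets of $x^*$ solve minimum cut problems [4], which for noisy data are ground state problems of the random field Ising model. That model is ordered at weak disorder when $d\ge3$ [8, 18]. We adapt the contour estimate of [3, 10] and, following Ding and Zhuang [8], apply it to a Lipschitz function of the noise, here $f-x^*$. The passage from cuts to a quadratic inequality follows Cheeger [5]. The decay argument is of Nash's type [21]; see [19] for the use of diffusive blocks and [12] for the use of variance inequalities.

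Section 2 fixes the setting, and Section 3 proves two deterministic properties of (1.2). The error bound is derived in Section 4. Section 5 proves (1.3), extends it to nonconstant images and absolute errors, and shows that it fails for strong noise. Section 6 concludes.

## 2 Preliminaries

This section collects the optimality conditions, assumptions and facts about the grid that we need.

### 2.1 Optimality Conditions for (1.1)

Call $(y,p)$ *admissible* if $p\in\tau\partial\|\cdot\|_1(y)$, that is, $|p_e|\le\tau$ and $p_ey_e=\tau|y_e|$ for all $e$. The points of $\mathcal W^*$ are the triples $(x^*,\nabla x^*,-p^*)$ such that $(\nabla x^*,p^*)$ is admissible and

$$g:=f-x^*=\nabla^Tp^*.$$

We fix one such $p^*$. The vector $g$ is the projection of $f$ onto $\nabla^T[-\tau,\tau]^E$. Hence $g$ and $x^*$ are odd, 1-Lipschitz functions of $f$. Moreover,

$$J(x)-J(x^*)=\tfrac12\|x-x^*\|^2+\Psi(x),\qquad \Psi(x):=\tau\|\nabla x\|_1-\langle g,x\rangle,\tag{2.1}$$

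where $\Psi\ge0$ and $\Psi(x^*)=0$.

To an admissible pair we attach

$$\hat x:=f-\nabla^Tp,\qquad v:=\hat x-x^*=\nabla^T(p^*-p),\qquad r:=\nabla\hat x-y.\tag{2.2}$$

Then $\|v\|_\infty\le4d\tau$ and $\sum_iv_i=0$. The dual gap is

$$\Gamma(p):=\tfrac12\|\hat x\|^2-\tfrac12\|x^*\|^2=\tfrac12\|v\|^2+\sum_e\gamma_e,\qquad \gamma_e:=(p_e^*-p_e)(\nabla x^*)_e\ge0.\tag{2.3}$$

Admissibility gives $\tau|(\nabla\hat x)_e|\le p_e(\nabla\hat x)_e+2\tau|r_e|$. Together with $\gamma_e\ge0$, this yields

$$\tau|(\nabla\hat x)_e|-p_e^*(\nabla\hat x)_e\le(p_e-p_e^*)(\nabla v)_e+2\tau|r_e|.\tag{2.4}$$

If $p_e\ne p_e^*$, then $y_e(\nabla x^*)_e\le0$. Since $y-\nabla x^*=\nabla v-r$, we obtain

$$p_e\ne p_e^*\quad\Longrightarrow\quad|(\nabla x^*)_e|\le|(\nabla v)_e|+|r_e|.\tag{2.5}$$

### 2.2 Assumptions and Notations

Throughout, $d\ge3$ and $\alpha\in(0,2)$. The matrices in (1.2) are symmetric and deterministic. They may depend on $N$, but for a fixed $\kappa\ge1$ they satisfy

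$$\kappa^{-1}I\preceq H\preceq\kappa I,\qquad 0\preceq G\preceq\kappa I,\qquad 0\preceq S\preceq\kappa I.$$

The entries of $f$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, and $w^0=(f,\nabla f,0)$. We write $u=(x,y)$ and $\Delta w^k=w^{k+1}-w^k$, and similarly for other sequences. Positive constants $c,C$ may change from line to line and depend only on $d,\alpha,\kappa,\tau,\sigma$.

If $F$ is an $L$-Lipschitz function of $f$, Gaussian concentration [2, Theorem 5.5] states that

$$\mathbb E\,e^{\eta(F-\mathbb EF)}\le e^{\eta^2\sigma^2L^2/2},\qquad\forall\eta\in\mathbb R.\tag{2.6}$$

Consequently $\operatorname{Var}F\le\sigma^2L^2$ and $\mathbb P(F\ge\mathbb EF+s)\le e^{-s^2/(2\sigma^2L^2)}$ for $s>0$. The maximum of $m$ such functions with mean zero has mean at most $\sigma L\sqrt{2\log m}$.

A *scale* is a number $a\in\{1,2,4,\dots\}$. Split $\{0,\dots,N-1\}$ into intervals, starting a new one at each positive multiple of $a$ that is at most $N-a$. Products of these intervals are called *$a$-cells*. The resulting partitions of $V$ are nested. The sides of an $a$-cell lie in $[a,2a)$ if $a\le N$, and $V$ is the only $a$-cell if $a>N/2$. Let $P_a$ denote averaging over $a$-cells. On each $a$-cell $B$ we have the Poincaré inequality

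$$\sum_{i\in B}|\zeta_i-(P_a\zeta)_i|\le2a\sum_{e\subset B}|(\nabla\zeta)_e|,\tag{2.7}$$

obtained by averaging one coordinate at a time.

For a scale $2\le R\le N$ and an $R$-cell $B$, let $\chi_B\ge0$ be the unit vector proportional to $i\mapsto\operatorname{dist}_\infty(i,\mathbb Z^d\setminus B)$. Let $\phi_B$ be the unit vector proportional to $(i_1-o_1)\chi_B(i)$, where $o$ is the center of $B$. Both are supported in $B$, and for some $\omega=\omega(d)\ge1$,

$$\begin{gathered}
\|\chi_B\|_\infty,\ \|\phi_B\|_\infty\le\omega|B|^{-1/2},\qquad \|\nabla\chi_B\|,\ \|\nabla\phi_B\|\le\omega/R,\\
\langle\chi_B,\mathbf 1\rangle\ge|B|^{1/2}/\omega,\qquad\langle\phi_B,\mathbf 1\rangle=0.
\end{gathered}\tag{2.8}$$

For $R>N$ we use only $\chi_V:=n^{-1/2}\mathbf 1$. We fix

$$\theta:=1/(300\omega^2).$$

### 2.3 Simple Sets

Let $\partial A$ be the set of edges with exactly one endpoint in $A\subset V$. Call $A$ *simple* if $0<|A|\le n/2$ and both $A$ and $V\setminus A$ are connected.

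**Lemma 2.1.** *(i) A simple set $A$ satisfies $|A|\le|\partial A|^{3/2}$ and $\operatorname{diam}_\infty A\le|\partial A|$. Some walk of length at most $4|\partial A|$ starts in $A$ and visits an endpoint of every edge of $\partial A$.*

*(ii) Every $\zeta\in\mathbb R^V$ is a constant plus a finite sum $\sum_jc_j\mathbf 1_{A_j}$, with simple sets $A_j$ and $\|\nabla\zeta\|_1=\sum_j|c_j||\partial A_j|$.*

*(iii) Given $i_0$, at most $(6+6L/m)^{dm}$ sequences $i_1,\dots,i_m$ satisfy $\sum_j\|i_j-i_{j-1}\|_1\le L$.*

*Proof.* (i) The isoperimetric inequality in the grid [1] gives $|\partial A|\ge|A|^{1-1/d}\ge|A|^{2/3}$.

Fix a coordinate direction. If $A$ contains no full slice orthogonal to it, every slice meeting $A$ contains an edge of $\partial A$. Otherwise at least half of the lines in that direction contain such an edge, so $|\partial A|\ge N^{d-1}/2\ge N$. As $A$ is connected, the diameter bound follows.

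For the walk we use the parity argument of [25]. Join two edges of $\partial A$ if they lie on a common unit square, and let $\Pi$ be a component of the resulting graph. Every unit square meets $\Pi$ in an even number of edges. So does every cycle, since squares generate the cycles modulo two. If $\Pi\ne\partial A$, paths in $A$ and in $V\setminus A$ would give a cycle meeting $\Pi$ exactly once. Thus $\Pi=\partial A$, and traversing a spanning tree gives the walk.

(ii) Decompose $\zeta$ into indicators of superlevel sets, and these sets into connected components. For such a component $A$, write $\mathbf 1_A=\mathbf 1-\sum\mathbf 1_{A'}$, where $A'$ ranges over the components of $V\setminus A$. Either $A'$ or its complement is simple. The total variation is additive in each of these steps.

(iii) The increments form a point of $\mathbb Z^{dm}$ with $\ell^1$-norm at most $L$. There are at most $2^{dm}\binom{\lfloor L\rfloor+dm}{dm}$ such points. □

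## 3 Some Assertions on the Iteration

The results of this section hold for arbitrary data. With $s^k:=\nabla x^{k+1}-y^k$, the scheme (1.2) is equivalent to

$$x^{k+1}-f-\nabla^T(\lambda^k-Hs^k)+G\Delta x^k=0,\tag{3.1}$$

$$(y^{k+1},p^{k+1})\text{ is admissible, where }p^{k+1}:=-\lambda^{k+1}-S\Delta y^k,\tag{3.2}$$

$$\Delta\lambda^k=H\Delta y^k-\alpha Hs^k.\tag{3.3}$$

Its fixed points are the points of $\mathcal W^*$. The first lemma refines the contraction inequality of [24] by using the strong convexity of the data term.

**Lemma 3.1.** *There is a matrix $M$ with $cI\preceq M\preceq CI$ such that, if one step with data $f$ maps $w$ to $w_+$ and one step with data $f'$ maps $w'$ to $w_+'$, then*

$$\|w_+-w_+'\|_M^2+c\big(\|u-u'\|^2+\|u_+-u_+'\|^2\big)\le\|w-w'\|_M^2+\|f-f'\|^2.$$

*Proof.* In this proof, each vector denotes the difference of the corresponding vectors in the two steps. Put

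$$q(w):=\|x\|_G^2+\|y\|_S^2+\tfrac1\alpha\|\lambda-Hy\|_{H^{-1}}^2+2\langle y,\lambda\rangle\ \ge\ \tfrac{1-|1-\alpha|}{\alpha}\big(\|y\|_H^2+\|\lambda\|_{H^{-1}}^2\big).$$

By (3.3), the third term changes by $-2\langle\lambda-Hy,s\rangle+\alpha\|s\|_H^2$ in one step. Also,

$$\langle\lambda-Hy,s\rangle+\langle y,\lambda\rangle=\langle\nabla x_+,\lambda-Hs\rangle+\|s\|_H^2.$$

Substituting (3.1) and (3.2), we find

$$q(w)-q(w_+)=2\langle x_+,x_+-f\rangle+2\langle y_+,p_+\rangle+(2-\alpha)\|s\|_H^2+\|x_+-x\|_G^2+\|y_+-y\|_S^2.$$

The first term is at least $\|x_+\|^2-\|f\|^2$, and the second is nonnegative by monotonicity. Since $y=\nabla x_+-s$, for all small $\epsilon>0$ we get

$$q(w)-q(w_+)\ge2\epsilon\big(\|x_+\|^2+\|y\|^2\big)-\|f\|^2.$$

The form $\|w\|_M^2:=q(w)+\epsilon(\|x\|^2-\|y\|^2)$ has the required properties when $\epsilon$ is small. □

Comparing consecutive iterates, and then an iterate with a KKT point, we obtain

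$$\|\Delta w^k\|_M^2+c\big(\|\Delta u^{k-1}\|^2+\|\Delta u^k\|^2\big)\le\|\Delta w^{k-1}\|_M^2,\tag{3.4}$$

$$\sum_{k\ge t}\|x^k-x^*\|^2\le C\operatorname{dist}^2(w^t,\mathcal W^*).\tag{3.5}$$

Comparing runs with different data shows that, for $k\ge1$,

$$f\mapsto w^k\ \text{ and }\ f\mapsto p^k\ \text{ are odd and }C\sqrt k\text{-Lipschitz}.\tag{3.6}$$

Let $\hat x^k,v^k,r^k$ be attached to $(y^k,p^k)$ by (2.2). The next lemma turns the dual gap into a descent function.

**Lemma 3.2.** *For $k\ge1$,*

$$\|\hat x^k-x^k\|+\|r^k\|\le C\|\Delta w^{k-1}\|.\tag{3.7}$$

*For a suitable constant $C_0>0$, the numbers $U_k:=\Gamma(p^k)+C_0\|\Delta w^{k-1}\|_M^2$ satisfy*

$$U_k-U_{k+1}\ge c\|\Delta w^k\|^2.\tag{3.8}$$

*Proof.* From (3.1) and (3.2),

$$\hat x^{k+1}-x^{k+1}=\nabla^T(\Delta\lambda^k+Hs^k+S\Delta y^k)+G\Delta x^k,\qquad r^{k+1}=\nabla(\hat x^{k+1}-x^{k+1})+s^k-\Delta y^k.\tag{3.9}$$

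As $\|s^k\|\le C\|\Delta w^k\|$ by (3.3), this proves (3.7).

Let $\delta:=\|\Delta u^{k-1}\|+\|\Delta u^k\|$, and write $O(\delta)$ for a vector of norm at most $C\delta$. We have $s^k-s^{k-1}=O(\delta)$, so both $\Delta\lambda^{k-1}$ and $\Delta\lambda^k$ equal $-\alpha Hs^k+O(\delta)$. Subtracting two consecutive instances of (3.1) gives $\nabla^T\Delta\lambda^{k-1}=O(\delta)$, and hence $\nabla^THs^k=O(\delta)$. Now (3.9) and (3.2) give

$$r^{k+1}=s^k+O(\delta),\qquad\Delta p^k=\alpha Hs^k+O(\delta).$$

Admissibility implies $\langle y^{k+1},\Delta p^k\rangle\ge0$. By convexity of $\Gamma$,

$$\Gamma(p^k)-\Gamma(p^{k+1})\ge\langle\nabla\hat x^{k+1},\Delta p^k\rangle\ge\langle r^{k+1},\Delta p^k\rangle\ge c\|\Delta w^k\|^2-C\delta^2.$$

Adding a large multiple of (3.4) proves (3.8). □

## 4 An Error Bound under Weak Noise

We first show that the nearly saturated cuts of (1.1) lie in a sparse random set. We then derive an error bound from this fact.

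### 4.1 The Defect Set

In this subsection the constants depend only on $d$. For an $a$-cell $Q$, define

$$Z_{a,Q}:=\max\big\{|\langle g,\mathbf 1_A\rangle|\;\big|\;A\text{ simple},\ A\cap Q\ne\emptyset,\ |\partial A|<2a\big\},$$

with $\max\emptyset=0$. By Lemma 2.1, all these sets lie in the rectangle $\hat Q$ of vertices within $\ell^\infty$-distance $2a$ of $Q$. At a given scale, each vertex belongs to at most $7^d$ such rectangles. We need the following version of the estimate in [3, 10].

**Lemma 4.1.** *We have $\mathbb EZ_{a,Q}\le C\sigma a$.*

*Proof.* Since $\langle g,\mathbf 1\rangle=0$, summing over the scales $b\le N/2$ gives

$$\langle g,\mathbf 1_A\rangle=\sum_b\langle P_bg,\ \mathbf 1_A-P_{2b}\mathbf 1_A\rangle.$$

Fix $b$. For a $2b$-cell $B$, let $z_B$ be the maximum of $|B'|^{-1/2}|\langle g,\mathbf 1_{B'}\rangle|$ over the $b$-cells $B'\subset B$. Let $n_B$ be the smaller of $b^{d-1}$ and the number of edges of $\partial A$ inside $B$. By (2.7) and $|B|\le(4b)^d$, the term at scale $b$ has absolute value at most

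$$Cb^{1-d/2}\sum_Bn_Bz_B.$$

Put $m:=\lceil a/b^{d-1}\rceil$. Then $\sum_Bn_B\le2a$ and $n_B\le2a/m$. Therefore $\sum_Bn_Bz_B$ is at most $2a/m$ times a sum of at most $m$ values $z_B$, taken over distinct cells with $n_B>0$.

By Lemma 2.1(i), these cells are visited by a walk of length at most $Ca$ from a fixed vertex of $Q$. Apply Lemma 2.1(iii), using $a/m\le b^{d-1}$, and choose a subcell and a sign in each cell. This shows that, uniformly in $A$, the last sum is bounded by the maximum of at most $(Cb)^{d^2m}$ variables $\langle g,\zeta\rangle$ with deterministic $\zeta$ and $\|\zeta\|^2\le m$.

These variables are odd and $\sqrt m$-Lipschitz in $f$. By (2.6), their maximum has mean at most $C\sigma m\sqrt{\log(2b)}$. Thus

$$\mathbb EZ_{a,Q}\le C\sigma a\sum_bb^{1-d/2}\sqrt{\log(2b)},$$

and the sum over scales converges because $d\ge3$. □

Call an $a$-cell $Q$ *bad* if $Z_{a,Q}\ge\tau a/2$. The *defect set* $\Omega=\Omega(f)$ is the union of the rectangles $\hat Q$ over the bad cells of all scales. Choosing the scale with $a\le|\partial A|<2a$, we see that

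$$A\text{ simple},\ A\not\subset\Omega\quad\Longrightarrow\quad|\langle g,\mathbf 1_A\rangle|\le\tfrac\tau2|\partial A|.\tag{4.1}$$

Given a scale $R$, call a connected component of $\Omega$ *small* if it has at most $\sqrt R$ vertices. Call an $R$-cell $B$ *dense* if $|B\cap\Omega|>\theta|B|$. Let $\Omega_R$ be the union of the dense $R$-cells and the components that are not small.

**Lemma 4.2.** *There is $\varepsilon_d>0$, depending only on $d$, such that if $\sigma\le\varepsilon_d\tau$, then*

$$\mathbb P(i\in\Omega_R)\le CR^{-d}$$

*for every $i\in V$ and every scale $R<n^2$.*

*Proof.* Fix $m$ distinct $a$-cells. Each $Z_{a,Q}$ depends only on $g|_{\hat Q}$ and is $(2a)^{3/4}$-Lipschitz in it, by Lemma 2.1(i). By bounded overlap, the sum of these $m$ variables is $C\sqrt m\,a^{3/4}$-Lipschitz in $g$, and hence in $f$. For small $\varepsilon_d$, its mean is at most $m\tau a/4$ by Lemma 4.1. Thus (2.6) gives

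$$\mathbb P(\text{all }m\text{ cells are bad})\le\exp\big(-cm\sqrt a\,\tau^2/\sigma^2\big).\tag{4.2}$$

Consider a path with $L$ vertices and a given initial vertex which is either a coordinate segment or a shortest path within $\Omega$. It has at most $6da$ vertices in the rectangle of any bad $a$-cell. Let $m_a$ be the number of bad $a$-cells whose rectangles it meets. If at least $\theta L$ of its vertices lie in $\Omega$, then $\sum_a6da\,m_a\ge\theta L$. Since $\sum_aa^{-1/4}<\infty$ over the scales, some scale satisfies

$$m_a\ge m(a):=\lceil c_1La^{-5/4}\rceil,$$

where $c_1=c_1(d)>0$.

Mark a vertex of the path in each of $m(a)$ such rectangles. By Lemma 2.1(iii) and bounded overlap, there are at most $(Ca)^{2dm(a)}$ possible families of cells. By (4.2), for small $\varepsilon_d$ the probability that such a path exists is at most

$$\sum_ae^{-2m(a)\sqrt a}\le Ce^{-cL^{2/5}}.$$

Here we used $m(a)\sqrt a\ge\max\{\sqrt a,(c_1L)^{2/5}\}$.

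If $i$ belongs to a component that is not small, it starts a shortest path in $\Omega$ with $\lceil cR^{1/(2d)}\rceil$ vertices. If the cell of $i$ is dense, one of its at most $(2R)^{d-1}$ rows has a proportion greater than $\theta$ in $\Omega$. Each row has at least $\min\{R,N\}\ge R^{1/(2d)}$ vertices. Therefore $\mathbb P(i\in\Omega_R)\le CR^{d-1}\exp(-cR^{1/(5d)})$, which implies the assertion. □

### 4.2 The Error Bound

The remaining arguments of this section are deterministic. We first show that $\Psi$ controls the total variation after a modification on $\Omega$.

**Lemma 4.3.** *For every $\zeta\in\mathbb R^V$ there is $\tilde\zeta\in\mathbb R^V$ with $\tilde\zeta=\zeta$ outside $\Omega$ and $\tau\|\nabla\tilde\zeta\|_1\le2\Psi(\zeta)$. In particular, $x^*$ equals a constant $h$ outside $\Omega$.*

*Proof.* The decomposition in Lemma 2.1(ii) gives

$$\Psi(\zeta)=\sum_j\big(\tau|c_j||\partial A_j|-c_j\langle g,\mathbf 1_{A_j}\rangle\big).$$

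Every term is nonnegative. By (4.1), a term with $A_j\not\subset\Omega$ is at least $\frac\tau2|c_j||\partial A_j|$. Define $\tilde\zeta$ by deleting the terms with $A_j\subset\Omega$ from the decomposition. The last assertion follows from $\Psi(x^*)=0$. □

Inside $\Omega$ we use an approximate comparison principle. Fix an admissible pair. For $K\subset V$, let $E_K$ be the set of edges with an endpoint in $K$, and put

$$\rho_K:=\sum_{e\in E_K}|r_e|,\qquad\|r\|_K^2:=\sum_{e\in E_K}r_e^2,\qquad\Gamma_K:=\tfrac12\sum_{i\in K}v_i^2+\sum_{e\in E_K}\gamma_e.$$

The *outer neighbors* of $K$ are the vertices outside $K$ adjacent to it. Let $\mu_K$ be the maximum of $|v_j|$ over them, or zero if there are none. From (2.5) and $\|v\|_\infty\le4d\tau$, we always have

$$\Gamma_K\le C|K|+C\|r\|_K^2.\tag{4.3}$$

**Lemma 4.4.** *Suppose that $x^*$ equals a constant $h$ at all outer neighbors of $K$. Then $|v_i|\le2\mu_K+\rho_K$ for $i\in K$, and*

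$$\Gamma_K\le C|K|\mu_K^2+C|K|^4\|r\|_K^2.\tag{4.4}$$

*This holds for the model (1.1) on any graph of degree at most $2d$.*

*Proof.* Write $\mu=\mu_K$ and $\rho=\rho_K$. For each $e\in E_K$ with $|(\nabla\hat x)_e|\le|r_e|$, take the closed interval between the two values of $\hat x$ on $e$. The union $T$ of these intervals has measure at most $\rho$. On all other edges of $E_K$, we have $p_e=\tau\operatorname{sign}(\nabla\hat x)_e$.

We claim that for $i\in K$, every $\ell$ strictly between $x_i^*$ and $\hat x_i$ lies in $T\cup[h-\mu,h+\mu]$. Suppose not. By symmetry, assume $x_i^*<\ell<\hat x_i$, and set

$$A:=\{j\in K\mid x_j^*<\ell<\hat x_j\}.$$

No outer neighbor of $K$ satisfies these two inequalities. Thus, if $e$ joins $j\in A$ to $j'\notin A$, then $\hat x_{j'}\le\ell$ or $x_{j'}^*\ge\ell$. In the first case $p_e(\nabla\mathbf 1_A)_e=\tau$, because $\ell\notin T$. In the second case $p_e^*(\nabla\mathbf 1_A)_e=-\tau$. It follows that

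$$\sum_{j\in A}v_j=\langle p^*-p,\nabla\mathbf 1_A\rangle\le0,$$

which contradicts $v>0$ on $A$.

The claim gives $|v_i|\le2\mu+\rho$. It also gives $|v_i|\le\rho$ whenever $|x_i^*-h|>\mu+\rho$.

Next, summation by parts yields $\sum_{e\in E_K}\gamma_e=\sum_{i\in K}v_i(x_i^*-h)$. With $A_\ell:=\{i\in K\mid x_i^*>h+\ell\}$, the vertices where $x_i^*>h$ contribute $\int_0^\infty\langle v,\mathbf 1_{A_\ell}\rangle\,d\ell$. The integral over $\ell\le\mu+\rho$ is at most $|K|(2\mu+\rho)(\mu+\rho)$.

For larger $\ell$, the integrand is at most $|K|\rho$. It vanishes unless $p_e\ne p_e^*$ for some $e\in\partial A_\ell$. For such an edge, $h+\ell$ lies between the two values of $x^*$, and these differ by at most $4\mu+3\rho$ by (2.5). Hence the relevant levels have measure at most $2d|K|(4\mu+3\rho)$.

The vertices where $x_i^*<h$ are treated in the same way. We obtain

$$\Gamma_K\le C|K|(\mu+\rho)^2+C|K|^2\rho(\mu+\rho)\le C|K|\mu^2+C|K|^3\rho^2.$$

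Since $\rho^2\le2d|K|\|r\|_K^2$, this proves (4.4). □

We can now prove the error bound.

**Theorem 4.5.** *For every $f$, every admissible pair and every scale $R\ge2$,*

$$\Gamma(p)\le C\Big(R^2\|r\|^2+\sum_B\langle v,\chi_B\rangle^2+|\Omega_R|\Big),\tag{4.5}$$

*where $B$ ranges over the $R$-cells. If $R\ge n^2$, then $\Gamma(p)\le CR^2\|r\|^2$.*

*Proof.* The last assertion is Lemma 4.4 with $K=V$.

For (4.5), put $\zeta_i:=v_i|v_i|/(8d\tau)$. On an edge $e=(i,j)$, we can write $(\nabla\zeta)_e=\beta_e(\nabla v)_e$ with

$$0\le\beta_e\le\min\Big\{1,\frac{|v_i|+|v_j|}{4d\tau}\Big\}.$$

Thus $(\nabla(x^*+\zeta))_e=(1-\beta_e)(\nabla x^*)_e+\beta_e(\nabla\hat x)_e$. Convexity on each edge and (2.4) give

$$\Psi(x^*+\zeta)\le\langle p-p^*,\nabla\zeta\rangle+2\tau\sum_e\beta_e|r_e|\le-\langle v,\zeta\rangle+C\|v\|\|r\|\le C\|v\|\|r\|.$$

Apply Lemma 4.3 to $x^*+\zeta$, subtract $h$, rescale and truncate. This produces $\psi\in\mathbb R^V$ with

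$$\psi_i=v_i|v_i|\ \ (i\notin\Omega),\qquad\|\psi\|_\infty\le(4d\tau)^2,\qquad\|\nabla\psi\|_1\le C\|v\|\|r\|.$$

Define $\bar v$, constant on each $R$-cell, by $\bar v|\bar v|=P_R\psi$, and set

$$\mathcal E:=R\|v\|\|r\|+R^2\|r\|^2+|\Omega_R|.$$

By (2.7) and the definition of dense cells,

$$\big\|\psi-\bar v|\bar v|\big\|_1\le C\mathcal E,\qquad\sum_{i\in\Omega}\bar v_i^2\le\theta\|\bar v\|^2+C\mathcal E.\tag{4.6}$$

For a component $K$ of $\Omega$ and any $i\in K$, a path from $i$ to an outer neighbor shows that $\mu_K^2\le|\psi_i|+\sum_{e\in E_K}|(\nabla\psi)_e|$. The sets $E_K$ are disjoint, so

$$\sum_{K\text{ small}}|K|\mu_K^2\le\sum_{i\in\Omega}|\psi_i|+\sqrt R\,\|\nabla\psi\|_1\le\theta\|\bar v\|^2+C\mathcal E.\tag{4.7}$$

Use $v_i^2\le8\mu_K^2+2\rho_K^2$ on small components and $|v_i|\le4d\tau$ on the others. This gives $\sum_{i\in\Omega}v_i^2\le8\theta\|\bar v\|^2+C\mathcal E$. Outside $\Omega$, use (4.6) and the scalar inequality $(a-b)^2\le2\big|a|a|-b|b|\big|$. Altogether,

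$$\|v-\bar v\|^2\le18\theta\|\bar v\|^2+C\mathcal E.$$

The vectors $\chi_B$ are orthonormal, so (2.8) yields

$$\|\bar v\|^2\le\omega^2\sum_B\langle\bar v,\chi_B\rangle^2\le2\omega^2\sum_B\langle v,\chi_B\rangle^2+2\omega^2\|v-\bar v\|^2.$$

Because $36\theta\omega^2<1/2$, we conclude that

$$\|\bar v\|^2+\|v\|^2\le C\sum_B\langle v,\chi_B\rangle^2+C\mathcal E.$$

Since $x^*$ is constant outside $\Omega$, we have $\Gamma(p)=\frac12\sum_{i\notin\Omega}v_i^2+\sum_K\Gamma_K$. Apply (4.4) and (4.7) to the small components and (4.3) to the others. We obtain $\Gamma(p)\le C\sum_B\langle v,\chi_B\rangle^2+C\mathcal E$. Young's inequality and $\|v\|^2\le2\Gamma(p)$ absorb the term $R\|v\|\|r\|$, which proves (4.5). □

## 5 Nonergodic Convergence Rates of GPADMM

We now combine Sections 3 and 4. The constant $\varepsilon_d$ is that of Lemma 4.2.

### 5.1 Upper Bounds

**Theorem 5.1.** *Under the assumptions of Section 2.2, let $\sigma\le\varepsilon_d\tau$. Then for all $N\ge2$ and $t\ge1$,*

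$$\mathcal R_t\le Ct^{-1-d/2},\qquad\mathcal X_t\le Ct^{-d/2},\qquad\mathcal D_t\le Ct^{1-d/2},\qquad\mathcal J_t\le Ct^{-(d+2)/4}.$$

*Proof.* Put $\mathcal U_k:=\mathbb EU_k/n$. This sequence is nonincreasing, and $\mathcal U_1\le C$. For an $R$-cell $B$,

$$\langle v^k,\chi_B\rangle=\langle g,\chi_B\rangle-\langle p^k,\nabla\chi_B\rangle.\tag{5.1}$$

By (2.8) and (3.6), this is an odd function of $f$ with Lipschitz constant at most $1+C\sqrt k/R$. Its second moment is therefore at most $C(1+k/R^2)$. There are at most $nR^{-d}$ cells if $R\le N$, and (5.1) vanishes if $R>N$.

Apply Theorem 4.5 to $(y^{k+1},p^{k+1})$ and use Lemmas 3.2 and 4.2. For every scale $R\ge2$, we get

$$\mathcal U_{k+1}\le C_1R^2(\mathcal U_k-\mathcal U_{k+1})+C(1+k/R^2)R^{-d}.$$

Averaging over $t\le k<2t$ gives

$$\mathcal U_{2t}\le\frac{C_1R^2}{t}\,\mathcal U_t+C(1+t/R^2)R^{-d}.$$

For large $t$, take the largest scale with $C_1R^2/t\le2^{-d}$. Then $\mathcal U_{2t}\le2^{-d}\mathcal U_t+Ct^{-d/2}$. Iteration along powers of two and monotonicity show that $\mathcal U_t\le Ct^{-d/2}$ for all $t\ge1$.

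By (2.3) and (3.7), $\mathcal X_t\le C\mathcal U_t$. Summing (3.8) over $\lceil t/2\rceil\le k\le t$ and using (3.4) gives $\mathcal R_t\le C\mathcal U_{\lceil t/2\rceil}/t$. This proves the first two bounds.

Since $d\ge3$, the series $\sum_k\mathcal R_k^{1/2}$ converges. Thus $w^k$ converges almost surely, its limit is a fixed point, and

$$\mathcal D_t^{1/2}\le\sum_{k\ge t}\mathcal R_k^{1/2}\le Ct^{1/2-d/4}.\tag{5.2}$$

Finally, summing (2.4) gives $\Psi(\hat x^t)\le2\tau\|r^t\|_1$. The function $\Psi$ is $C\sqrt n$-Lipschitz, so (3.7) yields $\Psi(x^t)\le C\sqrt n\|\Delta w^{t-1}\|$. By (2.1), $\mathcal J_t\le\frac12\mathcal X_t+C\mathcal R_{t-1}^{1/2}$. As $\mathcal R_0\le C$, the last bound follows. □

### 5.2 Lower Bounds

A slowly varying change of the data passes almost unchanged into the $t$-th iterate, whereas the minimizer stays flat outside the defect set. The next lemma makes this precise.

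Let $R=R(t)$ be the smallest scale with $R\ge C_2\sqrt t$. By (2.8) and (3.6), we can fix $C_2\ge2$ so that $\langle p^t,\nabla\chi_B\rangle$ and $\langle p^t,\nabla\phi_B\rangle$ are $\frac14$-Lipschitz in $f$ for every $R$-cell $B$, whenever $R\le N$.

**Lemma 5.2.** *Let $\sigma\le\varepsilon_d\tau$. If $t$ exceeds a constant and $R(t)\le N$, then every $R(t)$-cell $B$ satisfies*

$$\mathbb E|\langle v^t,\chi_B\rangle|\le\tfrac54\sigma,\qquad\mathbb P\big(|\langle v^t,\phi_B\rangle|\ge\tfrac14\sigma\big)\ge\tfrac15.$$

*Proof.* The first bound follows from (5.1) and (2.6).

For the second, put $Y(f):=\langle v^t,\phi_B\rangle$. Let $\mathcal F$ be the set of data for which $B$ is not dense and $|Y|<\sigma/4$. We claim that $f$ and $f':=f+\sigma\phi_B$ cannot both belong to $\mathcal F$.

Suppose they do, and let $\delta:=x^*(f')-x^*(f)$, so that $\|\delta\|\le\sigma$. By Lemma 4.3, $\delta$ equals a constant $\eta$ on $B\setminus W$, where $W:=B\cap(\Omega(f)\cup\Omega(f'))$ has at most $2\theta|B|$ vertices. In particular, $|\eta||B|^{1/2}\le2\sigma$. By (2.8),

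$$|\langle\delta,\phi_B\rangle|=\Big|\sum_{i\in W}(\delta_i-\eta)\phi_B(i)\Big|\le3\sigma\omega\sqrt{2\theta}\le\tfrac14\sigma.$$

Hence

$$Y(f')-Y(f)=\sigma-\langle p^t(f')-p^t(f),\nabla\phi_B\rangle-\langle\delta,\phi_B\rangle\ge\tfrac12\sigma,$$

which is a contradiction.

The total variation distance between the laws of $f$ and $f'$ equals that between $\mathcal N(0,1)$ and $\mathcal N(1,1)$, which is less than $2/5$. The claim therefore gives $\mathbb P(f\in\mathcal F)\le7/10$. By Lemma 4.2, $B$ is dense with probability at most $1/10$ when $t$ is large. This proves the second bound. □

**Theorem 5.3.** *Under the assumptions of Section 2.2, let $\sigma\le\varepsilon_d\tau$. There are $t_0,c_0>0$, independent of $N$, such that for $t_0\le t\le c_0N^2$,*

$$\mathcal R_t\ge ct^{-1-d/2},\qquad\mathcal X_t\ge ct^{-d/2},\qquad\mathcal D_t\ge ct^{1-d/2},\qquad\mathcal J_t\ge ct^{-(d+2)/4}.$$

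*Proof.* Choose $c_0$ so that $R(2t)\le N$, and write $R=R(t)$. The vectors $\phi_B$ are orthonormal, so Lemma 5.2 gives $\mathbb E\|v^t\|^2\ge cnR^{-d}$. By (3.7) and Theorem 5.1,

$$\mathcal X_t\ge ct^{-d/2}-Ct^{-1-d/2}.$$

This is the required bound for large $t_0$. Summing it over $[t,2t]$ and using (3.5) gives the bound for $\mathcal D_t$.

For an integer $L\ge2$, (3.4) and (5.2) imply

$$ct^{1/2-d/4}\le\mathcal D_t^{1/2}\le CLt\,\mathcal R_t^{1/2}+C(Lt)^{1/2-d/4}.$$

Since $d>2$, a large constant $L$ makes the last term at most half of the left side. The bound for $\mathcal R_t$ follows.

It remains to treat $\mathcal J_t$. Write $v=v^t$, $r=r^t$ and $\delta=x^t-\hat x^t$. Apply Lemma 4.3 to $x^t$, subtract $h$, and truncate to $[-4d\tau,4d\tau]$. We obtain $\psi$ with $\tau\|\nabla\psi\|_1\le2\Psi(x^t)$ and $|\psi_i-v_i|\le|\delta_i|$ outside $\Omega$. Set

$$\bar v:=P_R\psi,\qquad\mathcal E':=R\,\Psi(x^t)+\sqrt R\big(\|r\|_1+\|\delta\|_1\big)+|\Omega_R|.$$

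As in (4.6), we have $\|\psi-\bar v\|_1\le C\mathcal E'$ and $\sum_{i\in\Omega}|\bar v_i|\le\theta\|\bar v\|_1+C\mathcal E'$.

For a small component $K$ and $i\in K$,

$$\mu_K\le|\psi_i|+\sum_{e\in E_K}|(\nabla\psi)_e|+\sum_j|\delta_j|,$$

where $j$ ranges over the outer neighbors of $K$. Each vertex is an outer neighbor of at most $2d$ components. Hence Lemma 4.4 gives $\sum_{i\in\Omega}|v_i|\le2\theta\|\bar v\|_1+C\mathcal E'$, and so

$$\|v-\bar v\|_1\le3\theta\|\bar v\|_1+C\mathcal E'.$$

From (2.8),

$$\|\bar v\|_1\le\omega\sum_B|B|^{1/2}|\langle v,\chi_B\rangle|+\omega^2\|v-\bar v\|_1,\qquad\sum_B|B|^{1/2}|\langle v,\phi_B\rangle|\le\omega\|v-\bar v\|_1.$$

Combining the last three inequalities with $\theta\omega^2=1/300$, we find

$$\sum_B|B|^{1/2}|\langle v,\phi_B\rangle|\le\tfrac1{50}\sum_B|B|^{1/2}|\langle v,\chi_B\rangle|+C\mathcal E'.$$

Take expectations and apply Lemma 5.2:

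$$C\,\mathbb E\mathcal E'\ge\Big(\frac1{20}-\frac1{40}\Big)\sigma\sum_B|B|^{1/2}\ge cnR^{-d/2}.$$

By (3.7), Theorem 5.1 and Lemma 4.2, the last two terms of $\mathcal E'$ have mean at most $CnR^{-(d+1)/2}$. Thus $\mathbb E\Psi(x^t)\ge cnR^{-1-d/2}$ for large $t_0$. Since $R\asymp\sqrt t$, (2.1) completes the proof. □

Theorems 5.1 and 5.3 prove (1.3). The residual in [24, Theorems 4.7 and 5.6] is

$$\min_{k\le t}\big\{\|\Delta x^k\|_G^2+\|\Delta y^k\|_S^2+(2-\alpha)\|s^k\|_H^2\big\}.$$

If $G,S\succeq\kappa^{-1}I$, then (3.3) and (3.4) show that it is comparable to $\|\Delta w^t\|^2$. Its mean per voxel therefore has exact order $t^{-1-d/2}$ as well. Exact solutions satisfy both inexactness criteria in [24], so Theorem 5.3 limits the possible guarantees for both algorithms of that paper.

### 5.3 Nonconstant Images and Absolute Error Control

Now let the data be $\tilde f=x^\circ+f$, where $x^\circ=x^\circ_N$ is a deterministic clean image. We start from $(\tilde f,\nabla\tilde f,0)$ and allow errors as in [24]: the linear terms $\langle\xi_x^k,x\rangle$ and $\langle\xi_y^k,y\rangle$ are added to the subproblems in (1.2). The other assumptions of Section 2.2 remain in force.

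**Corollary 5.4.** *Let $\sigma\le\varepsilon_d\tau$. Suppose that, as $N\to\infty$,*

$$\|\nabla x^\circ\|^2=o(n),\qquad\mathbb E\big(\|\xi_x^k\|^2+\|\xi_y^k\|^2\big)=o(n)\quad\text{for each }k.$$

*Then for every $t\ge t_0$, the lower and upper limits of $\mathcal R_t$, $\mathcal X_t$ and $\mathcal J_t$ as $N\to\infty$ satisfy the bounds of Theorems 5.1 and 5.3.*

*Proof.* Mark the objects for the new problem by a tilde. The sequence $\tilde w^k-(x^\circ,0,0)$ follows (1.2) with data $f$, up to perturbations of the starting point, the linear terms and the multiplier update. Their norms are at most $C(\|\nabla x^\circ\|+\|\xi_x^k\|+\|\xi_y^k\|)$. Both subproblems are strongly convex uniformly in $N$, so induction gives

$$\mathbb E\|\tilde w^k-(x^\circ,0,0)-w^k\|^2=o(n)\quad\text{for each }k.$$

For every $x$, we also have $|\tilde J(x+x^\circ)-J(x)|\le\tau\|\nabla x^\circ\|_1=o(n)$. Hence the optimal values differ by $o(n)$, and (2.1) gives $\|\tilde x^*-x^\circ-x^*\|^2=o(n)$. Using (2.1) and the $C\sqrt n$-Lipschitz continuity of $\Psi$, we see that each of the three quantities changes by $o(1)$. □

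The condition on $x^\circ$ holds for the voxel averages of any fixed function in $L^2([0,1]^d)$, by continuity of translations. The condition on the errors holds for every run of Algorithm 1 in [24] whose tolerances do not depend on $N$.

### 5.4 Strong Noise

Finally, some restriction on $\sigma/\tau$ is necessary in Theorem 5.3. The following bound suffices to show this, and we do not optimize its exponent.

**Proposition 5.5.** *Under the assumptions of Section 2.2, if $\sigma/\tau$ exceeds a constant depending only on $d$, then $\mathcal R_t$, $\mathcal X_t$, $\mathcal D_t$ and $\mathcal J_t$ are at most $C\exp(-ct^{1/5})$ for all $N\ge2$ and $t\ge1$.*

*Proof.* Call $e$ open if $|(\nabla f)_e|\le8d\tau$, and let $K$ be a component of the graph of open edges. On $\partial K$, both $\nabla\hat x$ and $\nabla x^*$ have the sign of $\nabla f$ and modulus greater than $4d\tau$.

If $p_e\ne p_e^*$ for some $e\in\partial K$, then $|r_e|>4d\tau$, and (4.3) gives $\Gamma_K\le C|K|\|r\|_K^2$. Otherwise, move the common flux through $\partial K$ into the data and apply Lemma 4.4 on the subgraph induced by $K$, with no outer neighbors. In both cases $\Gamma_K\le C|K|^4\|r\|_K^2$.

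At most $(2d)^{2L}$ trees with $L$ edges contain a given vertex. Revealing the data one vertex at a time shows that each is open with probability at most $(16d\tau/\sigma)^L$. For large $\sigma/\tau$, the component of a given vertex thus has more than $L$ vertices with probability at most $e^{-L}$.

Use (4.3) on those components. By Lemma 3.2,

$$\mathcal U_{k+1}\le CL^4(\mathcal U_k-\mathcal U_{k+1})+Ce^{-L},$$

so $\mathcal U_t\le Ce^{-ct/L^4}+Ce^{-L}$. Take $L=\lceil t^{1/5}\rceil$ and pass from $\mathcal U_t$ to the four quantities as in Theorem 5.1. □

## 6 Conclusions

For anisotropic total variation denoising of weak Gaussian noise in dimension $d\ge3$, we have determined the orders of four error measures of GPADMM for $t_0\le t\le c_0N^2$. The squared residual and the objective error decay faster than the general $O(1/t)$ bounds. Relaxation, bounded proximal terms and penalty matrices with spectrum in a fixed positive interval affect only the constants. The threshold $\varepsilon_d$ is not explicit, and our results do not cover intermediate noise levels or the isotropic model. We also do not prove the upper bounds under relative error control.

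## References

[1] B. Bollobás and I. Leader, Edge-isoperimetric inequalities in the grid, *Combinatorica* 11 (1991) 299–314.

[2] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[3] J. Chalker, On the lower critical dimensionality of the Ising model in a random field, *J. Phys. C* 16 (1983) 6615–6622.

[4] A. Chambolle and J. Darbon, On total variation minimization and surface evolution using parametric maximum flows, *Int. J. Comput. Vis.* 84 (2009) 288–307.

[5] J. Cheeger, A lower bound for the smallest eigenvalue of the Laplacian, in *Problems in Analysis*, Princeton University Press, 1970, pp. 195–199.

[6] K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao, ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound, arXiv:2608.16610, 2026.

[7] D. Davis and W. Yin, Faster convergence rates of relaxed Peaceman-Rachford and ADMM under regularity assumptions, *Math. Oper. Res.* 42 (2017) 783–805.

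[8] J. Ding and Z. Zhuang, Long range order for random field Ising and Potts models, *Comm. Pure Appl. Math.* 77 (2024) 37–51.

[9] J. Eckstein and D.P. Bertsekas, On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators, *Math. Program.* 55 (1992) 293–318.

[10] D.S. Fisher, J. Fröhlich and T. Spencer, The Ising model in a random magnetic field, *J. Statist. Phys.* 34 (1984) 863–870.

[11] D. Gabay and B. Mercier, A dual algorithm for the solution of nonlinear variational problems via finite element approximations, *Comput. Math. Appl.* 2 (1976) 17–40.

[12] A. Gloria, S. Neukamm and F. Otto, Quantification of ergodicity in stochastic homogenization: optimal bounds via spectral gap on Glauber dynamics, *Invent. Math.* 199 (2015) 455–515.

[13] R. Glowinski and A. Marrocco, Approximation par éléments finis d'ordre un et résolution par pénalisation-dualité d'une classe de problèmes non linéaires, *R.A.I.R.O.* 9 (R2) (1975) 41–76.

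[14] T. Goldstein and S. Osher, The split Bregman method for L1-regularized problems, *SIAM J. Imaging Sci.* 2 (2009) 323–343.

[15] B.S. He and X.M. Yuan, On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method, *SIAM J. Numer. Anal.* 50 (2012) 700–709.

[16] B.S. He and X.M. Yuan, On non-ergodic convergence rate of Douglas-Rachford alternating direction method of multipliers, *Numer. Math.* 130 (2015) 567–577.

[17] J.-C. Hütter and P. Rigollet, Optimal rates for total variation denoising, arXiv:1603.09388, 2016.

[18] J.Z. Imbrie, The ground state of the three-dimensional random-field Ising model, *Comm. Math. Phys.* 98 (1985) 145–176.

[19] E. Janvresse, C. Landim, J. Quastel and H.T. Yau, Relaxation to equilibrium of conservative dynamics. I: Zero-range processes, *Ann. Probab.* 27 (1999) 325–360.

[20] J. Liang, J. Fadili and G. Peyré, Local linear convergence analysis of primal-dual splitting methods, arXiv:1705.01926, 2017.

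[21] J. Nash, Continuity of solutions of parabolic and elliptic equations, *Amer. J. Math.* 80 (1958) 931–954.

[22] C. Paquette, B. van Merriënboer, E. Paquette and F. Pedregosa, Halting time is predictable for large models: a universality property and average-case analysis, *Found. Comput. Math.* 23 (2023) 597–673.

[23] L. Rudin, S. Osher and E. Fatemi, Nonlinear total variation based noise removal algorithms, *Physica D* 60 (1992) 259–268.

[24] L. Sun, Z. Jiang and X. Li, Inexact generalized proximal alternating direction methods of multipliers and their convergence rates, *Pac. J. Optim.* 14 (2018) 101–124.

[25] Á. Timár, Boundary-connectivity via graph theory, *Proc. Amer. Math. Soc.* 141 (2013) 475–480.

[26] W.H. Yang and D. Han, Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems, *SIAM J. Numer. Anal.* 54 (2016) 625–640.

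[27] T. Zhang, Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising, arXiv:2611.40270, 2026.
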